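# Optimal condition numbers of nonoverlapping spectral additive Schwarz methods for discontinuous Galerkin discretizations with constant, nonaligned anisotropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a nonoverlapping spectral additive Schwarz (NOSAS) preconditioner can perform with $k$ modes per subdomain. The setting is the symmetric interior penalty method of fixed degree $p$ and penalty $\sigma\ge6$, on quasi-uniform simplicial meshes in dimension $d=2,3$, with cubic subdomains of side $H\gg h$. The diffusion tensor is constant, with eigenvalue $1$ in one direction and $\varepsilon\le1$ across it. We consider all symmetric positive definite preconditioners that couple each subdomain interior to the other unknowns with rank at most $k$. If the tensor is isotropic, or the facets are uniformly transversal to the strong direction, the best condition number in this class has order

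$$\sigma\frac Hh\Big(\frac1\mu+\frac1{\mu^2}\Big),\qquad \mu=H+t\sqrt\varepsilon+t\Big(\frac{th}H\Big)^p,\qquad t=k^{1/(d-1)}.$$

This holds for $\binom{p+d-1}{d-1}\le k<g$, where $g$ is an explicit count of interface nodes. At $k=g$ the optimum falls from order $\sigma$ to order one. NOSAS attains the optimal order in two dimensions, and does so up to a factor $\log k$ in three. For $t$ below a small multiple of $H/h$, the lower bound needs no transversality.

**Key words.** Domain decomposition, discontinuous Galerkin, spectral coarse spaces, anisotropic diffusion, lower bounds, locking

## 1. Introduction

A two-level domain decomposition solver is judged both by its condition number and by the size of its coarse problem [15]. Spectral coarse spaces control the condition number by keeping every local eigenvector below a threshold. The resulting estimates are independent of the coefficient, but they do not say how many eigenvectors are kept, or whether another construction could manage with fewer.

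The methods studied here descend from the additive average Schwarz method [3], which extends interface values into each subdomain by a constant. Its condition number is $O(H/h)$ for the Laplacian. Yu, Dryja and Sarkis [18] replaced the constant by a low-rank discrete harmonic extension. They showed that this method, NOSAS, has a minimum energy property for a given rank, and related the rank to the number of highly conductive islands that touch the interface.

For discontinuous Galerkin (DG) discretizations of anisotropic problems, an additive Schwarz method was studied in [7]. Fabien, Liu and Sarkis [9] recently carried NOSAS over to this setting. They proved that a threshold $\eta$ gives a condition number $O(1/\eta)$, whatever the anisotropy. In most of their experiments nearly a quarter of the local eigenvectors is kept, and convergence deteriorates abruptly with fewer.

The lower bounds we know of concern other settings. Brenner [5] and Brenner and Sung [6] proved that the classical Schwarz and substructuring estimates are sharp for the standard coarse spaces. Algebraic optimality results are known for preconditioners with two diagonal blocks [8] and for low-rank corrections of a given matrix [4]. For anisotropic diffusion, the scale $\varepsilon^{-1/2}$ appears as the block size of Schwarz smoothers in [13], and as the number of low-energy modes of high-contrast inclusions in [16].

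In this paper we find the best possible relation between rank and condition number for a constant tensor, cubic subdomains and meshes that are not aligned with the anisotropy (Theorem 4.3). The lower bound allows arbitrary extension operators, local solvers and coarse solvers. In this setting the result has three consequences.

- With a bounded number of modes, strong anisotropy and many subdomains, the best condition number has order $\sigma(H/h)^{2p+1}$, against $\sigma H/h$ for the Laplacian.
- With many subdomains, the number of modes needed to recover the order $\sigma H/h$ is comparable to $\min\{\varepsilon^{-1/2},(H/h)^{p/(p+1)}\}^{d-1}$.
- A bound independent of the penalty requires exactly $g$ modes. For linear elements on the usual mesh of right triangles, $g$ is asymptotically a quarter of the local interface unknowns.

The degree enters through locking in the sense of Babuška and Suri [1]. A nonaligned mesh adds diffusion across the strong direction, which helps the preconditioner, and elements of higher degree add less of it.

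Section 2 fixes the discretization and recalls NOSAS. Section 3 defines the class of preconditioners, and Section 4 states and proves the main results. Section 5 compares them with the computations in [9].

## 2. Preliminaries and notation

Let $\Omega=(0,1)^d$ with $d=2,3$. We consider $-\nabla\cdot(K\nabla u)=f$ with $u=0$ on $\partial\Omega$, where

$$K=bb^T+\varepsilon(I-bb^T),\qquad |b|=1,\qquad 0<\varepsilon\le1 .$$

Points are written $x=(s,y)$, with $s=b\cdot x$ and $y\in b^\perp$.

The domain is divided into $N=H^{-d}$ cubes $\Omega_i$ of side $H\le1/2$. These are resolved by a conforming, shape-regular, quasi-uniform simplicial mesh of maximal diameter $h$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$, and those written $c$ or $C$, depend only on $d$, the degree $p$ and the mesh regularity. Where Assumption 4.1 is in force, they may also depend on its parameter $\theta$. Throughout, $H/h$ exceeds a sufficiently large constant.

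### 2.1. The DG scheme

Let $V_h$ be the space of discontinuous piecewise polynomials of degree $p\ge1$. The penalty of [9] on a facet $e$ is

$$\sigma_e=\sigma\,p(p+d-1)\,(n_e^TKn_e)\,\frac{|e|}{\min_{T\supset e}|T|}.$$

We assume $\sigma\ge6$. Put $c_e=1$ on $\partial\Omega$ and $c_e=1/2$ elsewhere. The symmetric interior penalty form is $a=\sum_ia^{(i)}$, where

$$a^{(i)}(v,v)=\sum_{T\subset\Omega_i}\Big(\|K^{1/2}\nabla v\|_T^2+\sum_{e\subset\partial T}c_e\int_e\big(\sigma_e[v]^2-2(K\nabla v_T\cdot n)[v]\big)\Big).$$

Here $v_T$ is the polynomial on $T$, and $n$ points out of $T$. The jump $[v]$ is $v_T$ minus the outer value, which is zero on $\partial\Omega$. The matrix of $a$ is $A$.

For polynomials of degree $p-1$ one has $\|w\|_e^2\le\frac{p(p+d-1)}d\frac{|e|}{|T|}\|w\|_T^2$ [17]. Hence $\|K\nabla v_T\cdot n\|_e^2\le\frac{\sigma_e}{\sigma d}\|K^{1/2}\nabla v\|_T^2$. The consistency terms are therefore at most $\sqrt{(d+1)/(\sigma d)}\le1/2$ times the remaining terms. By scaling,

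$$a^{(i)}(v,v)\asymp\sum_{T\subset\Omega_i}\|K^{1/2}\nabla v\|_T^2+\sigma h^{d-2}\sum_{e\subset\overline\Omega_i}(n_e^TKn_e)\sum_{z\in e}[v]_e(z)^2,\tag{2.1}$$

where $z$ runs over the equispaced Lagrange nodes.

### 2.2. Domain and DG space decomposition

Let $\Gamma_i$ be the union of the closed faces of $\Omega_i$ that do not lie in $\partial\Omega$, and let $\Gamma=\bigcup_i\Gamma_i$. An unknown is a pair $(T,z)$ with $z$ a node of $T$. As in [9], it is an *interface unknown* if $z$ lies on a facet of $T$ contained in $\Gamma$. Otherwise it is an *interior unknown*. We identify functions with their nodal vectors.

The set $I_i$ of interior unknowns of $\Omega_i$ spans the space $V_i$. Functions in $V_i$ have no jumps on interface facets, so the spaces $V_i$ are mutually $a$-orthogonal. The unknowns on both sides of the facets in $\Gamma_i$ span $V_h(\Gamma_i)$.

We write $u_{I_i}$, $u_{\Gamma_i}$ and $u_\Gamma$ for $u$ with all other unknowns set to zero. The value $a^{(i)}(u,u)$ depends only on $u_{I_i}+u_{\Gamma_i}$. In norms on $\Gamma_i$, the symbol $u$ means the trace from $\Omega_i$.

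A node $z\in\Gamma_i\setminus\partial\Omega$ is *mixed* if it carries an unknown in $I_i$. This happens when an element of $\Omega_i$ contains $z$ but has no interface facet through $z$. Let $\mathcal N_i$ be the set of mixed nodes of $\Omega_i$, and put

$$g=\max_i|\mathcal N_i|.$$

We often use the following consequence of convexity. The elements of $\Omega_i$, or of $\Omega$, that contain a given point are connected through facets containing that point.

### 2.3. Spectral coarse space

Let $\mathcal H_i$ be the $a^{(i)}$-harmonic extension from $V_h(\Gamma_i)$. On this space define

$$|v|_i^2=v^TA^{(i)}_{\Gamma\Gamma}v=a^{(i)}(v,v),\qquad v^TS^{(i)}v=a^{(i)}(\mathcal H_iv,\mathcal H_iv).$$

Given subspaces $Q_i\subset V_h(\Gamma_i)$, let $\Pi_i$ be the orthogonal projection onto $Q_i$ for the norm $|\cdot|_i$. The coarse extension $R_0^T$ keeps $u_\Gamma$ and takes the values of $\mathcal H_i\Pi_iu_{\Gamma_i}$ on $I_i$. With $R_i$ the restriction to $I_i$, the preconditioner is

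$$M^{-1}=\sum_{i=0}^NR_i^TA_i^{-1}R_i,\qquad A_i=R_iAR_i^T.\tag{2.2}$$

NOSAS [9, 18] takes for $Q_i$ the span of the first $k$ eigenvectors of

$$S^{(i)}\xi=\lambda A^{(i)}_{\Gamma\Gamma}\xi,\qquad \lambda_1^{(i)}\le\lambda_2^{(i)}\le\cdots,$$

or of all of them if there are fewer. We write $\kappa(M)$ for the ratio of the extreme eigenvalues of $M^{-1}A$, and $\kappa_{\rm NOSAS}(k)$ for its value with this choice.

## 3. Matrix formulation of the class of preconditioners

For a symmetric positive definite (SPD) matrix $M$, the *coupling rank* $k_i(M)$ is the rank of the block of $M$ with columns in $I_i$ and rows outside $I_i$. The kernel of this block is $V_i\cap M^{-1}V_i$, which $M$ maps onto $V_i\cap MV_i$. Hence $k_i(M)=k_i(M^{-1})$, a case of the nullity theorem [10]. Define

$$\kappa_*(k)=\inf\{\kappa(M):M\text{ is SPD and }k_i(M)\le k\text{ for all }i\}.$$

In (2.2) only the coarse term contributes to this block, so $k_i(M)\le\operatorname{rank}(R_iR_0^T)\le\dim Q_i$. The first inequality holds for any extension $R_0^T$, and for any SPD matrices in place of $A_0,\dots,A_N$. The class therefore contains the additive average Schwarz method and all three variants of the eigenvalue problem in [9, Section 2.3]. Methods that use overlap, or that apply the full harmonic extension in each iteration, generally have large coupling rank.

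**Lemma 3.1.** *For every SPD matrix $M$ there are linear maps $P_i:V_i\to V_i$ of rank $k_i(M)$ such that*

$$\sum_i\|u_{I_i}-P_iu_{I_i}\|_a^2\le\kappa(M)\,\|u\|_a^2\qquad\text{for all }u\in V_h.$$

*Proof.* Let $P_i$ be the $M$-orthogonal projection in $V_i$ with kernel $V_i\cap M^{-1}V_i$. Put $w_i=u_{I_i}-P_iu_{I_i}$. This vector is $M$-orthogonal to $P_iu_{I_i}$. Since $Mw_i\in V_i$, it is also $M$-orthogonal to every vector that vanishes on $I_i$. Thus $w=\sum_iw_i$ is $M$-orthogonal to $u-w=u_\Gamma+\sum_jP_ju_{I_j}$, and

$$\sum_i\|w_i\|_a^2=\|w\|_a^2\le\lambda_{\max}(M^{-1}A)\|w\|_M^2\le\lambda_{\max}(M^{-1}A)\|u\|_M^2\le\kappa(M)\|u\|_a^2.\qquad\square$$

The next lemma is the argument of [9, 18], written for general spaces $Q_i$.

**Lemma 3.2.** *(a) If $\sum_i|u_{\Gamma_i}-\Pi_iu_{\Gamma_i}|_i^2\le\Theta\|u\|_a^2$ for all $u$, then (2.2) satisfies $\kappa(M)\le10+6\Theta$.*

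*(b) Suppose that, for each $i$, the bound $|u_{\Gamma_i}|_i^2\le\Theta\,a^{(i)}(u,u)$ holds whenever $u_{\Gamma_i}$ lies in a fixed subspace of codimension at most $k$. Then $\kappa_{\rm NOSAS}(k)\le10+6\Theta$.*

*Proof.* (a) Put $u_0=R_0^Tu_\Gamma$ and $r_i=u_{\Gamma_i}-\Pi_iu_{\Gamma_i}$. On the unknowns of $a^{(i)}$ we have $u_0=\mathcal H_iu_{\Gamma_i}+(r_i-\mathcal H_ir_i)$. The second term lies in $V_i$, so it is orthogonal to all harmonic extensions. Hence $a^{(i)}(u_0,u_0)\le a^{(i)}(u,u)+|r_i|_i^2$, and

$$\|u_0\|_a^2+\|u-u_0\|_a^2\le3\|u_0\|_a^2+2\|u\|_a^2\le(5+3\Theta)\|u\|_a^2.$$

The operator $M^{-1}A$ is the sum of the $a$-orthogonal projections onto the range of $R_0^T$ and onto $\bigoplus_iV_i$. Its eigenvalues are at most $2$. By the stable decomposition above, they are at least $(5+3\Theta)^{-1}$ [15, Chapter 2].

(b) The max-min principle gives $\lambda^{(i)}_{k+1}\ge1/\Theta$. For NOSAS it follows that $|r_i|_i^2\le\Theta\,u_{\Gamma_i}^TS^{(i)}u_{\Gamma_i}\le\Theta\,a^{(i)}(u,u)$, and (a) applies. $\square$

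## 4. Theoretical results

For $k\ge1$ put

$$t=k^{1/(d-1)},\qquad\mu=H+t\sqrt\varepsilon+t\Big(\frac{th}H\Big)^p,\qquad\Phi(k)=\sigma\frac Hh\Big(\frac1\mu+\frac1{\mu^2}\Big).$$

Let $\mathcal P$ be the space of polynomials in $y$ of degree at most $p$. Its dimension is $k_0=\binom{p+d-1}{d-1}$.

**Assumption 4.1 (Nonalignment).** There is $\theta>0$ such that $n_e^TKn_e\ge\theta^2$ for every facet $e$.

This holds on every mesh when $K=I$. It holds uniformly in $\varepsilon$ when the facet normals belong to a fixed finite set with no member orthogonal to $b$. The first theorem does not use it.

**Theorem 4.2 (Lower bound).** *There is $c_0>0$ with the following property. If $1\le t\le c_0H/h$, then every SPD matrix $M$ with $\sum_ik_i(M)\le kN$ satisfies $\kappa(M)\gtrsim\Phi(k)$.*

**Theorem 4.3 (Optimal condition number).** *Under Assumption 4.1,*

$$\kappa_*(k)\asymp\begin{cases}\Phi(k),&k_0\le k<g,\\ 1,&k\ge g.\end{cases}$$

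*For $k\ge k_0$ we have $\kappa_{\rm NOSAS}(k)\asymp\kappa_*(k)$ if $d=2$, if $k\ge g$, or if $\sqrt\varepsilon\le(th/H)^p$. In the remaining case, $\kappa_{\rm NOSAS}(k)\lesssim\kappa_*(k)\log k$.*

The consequences listed in the introduction follow by inspection. First,

$$\Phi(k_0)\asymp\frac{\sigma H/h}{H^2+\varepsilon+(h/H)^{2p}},$$

which has order $\sigma(H/h)^{2p+1}$ when $H^2+\varepsilon\le(h/H)^{2p}$. Second, $\Phi(k)\lesssim\sigma H/h$ means $\mu\gtrsim1$. For small $H$ this means $t\gtrsim\min\{\varepsilon^{-1/2},(H/h)^{p/(p+1)}\}$. Third, $g\asymp(H/h)^{d-1}$ by the next lemma, so $\Phi(g-1)\asymp\sigma$.

### 4.1. The lower bound

We first show that functions in $V_i$ pay the full penalty near the interface, on any mesh.

**Lemma 4.4.** *Let $F\subset\Gamma_i$ be a face of $\Omega_i$, and let $\beta$ be a unit vector with $|\beta\cdot n_F|\ge1/2$. There is a set $Z_F\subset\mathcal N_i\cap F$ such that every point of $F$ is within $Ch$ of $Z_F$, with the following property. Each $z\in Z_F$ lies on a facet $e_z$ between two elements of $\Omega_i$, with $|\beta\cdot n_{e_z}|\ge c$. One of these elements has an interface unknown at $z$, and the other an interior unknown.*

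*Proof.* Let $\mathcal B$ be the set of elements of $\Omega_i$ with a facet in $F$. They all lie within distance $h$ of $F$. Take a facet $e_0\subset F$ at distance more than $4h$ from the relative boundary of $F$. Follow the rays parallel to $\beta$ from $e_0$ into $\Omega_i$.

Each ray leaves $\bigcup\mathcal B$ within length $2h$. Almost every ray first does so through a facet between some $T\in\mathcal B$ and an element $T'\notin\mathcal B$ of $\Omega_i$. Only boundedly many facets can be reached. Up to a null set, their projections on $\beta^\perp$ cover that of $e_0$, whose measure is at least $|e_0|/2$. So one of them, $e=T\cap T'$, has $|\beta\cdot n_e|\ge c$.

The facet $e$ shares a vertex $z$ with the facet of $T$ in $F$, and $(T,z)$ is an interface unknown. This vertex is within $3h$ of $e_0$, hence in the relative interior of $F$. An interface facet of $T'$ through $z$ would then lie in $F$, so $(T',z)$ is an interior unknown. Collect one such $z$ for each $e_0$. $\square$

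*Proof of Theorem 4.2.* Number the coordinates so that $|b_1|\ge1/2$. Let $F_i$ be the face of $\Omega_i$ on which $x_1$ is largest. If $F_i\subset\Gamma_i$, apply Lemma 4.4 with $\beta=b$ and put $Z_i=Z_{F_i}\cap[1/4,3/4]^d$. Otherwise let $Z_i$ be empty. Then $\sum_i|Z_i|\gtrsim H^{-1}h^{1-d}$.

For $v\in V_i$, let $\gamma_iv\in\mathbb R^{Z_i}$ list the values of the interior unknowns given by the lemma. Up to sign, these are the jumps $[v]_{e_z}(z)$. By (2.1),

$$\|v\|_a^2\gtrsim\sigma h^{d-2}|\gamma_iv|^2.\tag{4.1}$$

*Test functions.* For a constant $c_0\le1/8$ to be fixed, put

$$\delta=c_0H/t,\qquad L=c_0H/\mu.$$

Since $H\le\mu\le3t$, we have $h\le\delta\le3L$ and $\delta,L\le1/8$. Tile $\mathbb R^d$ by a grid of boxes $R$ with length $L$ along $b$ and side $\delta$ in the other directions. Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $0\le\psi\le1$, and let $f_R$ be its affine copy on $R$.

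Keep only the boxes that meet $\bigcup_iZ_i$. They lie in $\Omega$. Let $u_R$ be the continuous Lagrange interpolant of $f_R$, and put

$$v_{R,i}=\gamma_i(u_R)_{I_i}=(f_R(z))_{z\in Z_i}.$$

For each $z$, the mean of $\sum_Rf_R(z)^2$ over translations of the grid is $\|\psi\|_{L^2}^2$. Also, $F_i\cap R$ has diameter $O(\delta)$. For a suitable translation, therefore,

$$\sum_{i,R}|v_{R,i}|^2\ge c_1H^{-1}h^{1-d},\qquad|v_{R,i}|^2\le C_1(\delta/h)^{d-1},$$

with $c_1$ and $C_1$ independent of $c_0$.

*Use of the rank.* Take $P_i$ from Lemma 3.1, and let $\pi_i$ be the Euclidean projection onto the range of $\gamma_iP_i$. For fixed $i$ the vectors $v_{R,i}$ have disjoint supports. Bessel's inequality then gives $\sum_R|\pi_iv_{R,i}|^2\le k_i(M)\max_R|v_{R,i}|^2$. Apply Lemma 3.1 to each $u_R$, use (4.1), and sum:

$$\begin{aligned}\kappa(M)\sum_R\|u_R\|_a^2&\gtrsim\sigma h^{d-2}\sum_{i,R}\big(|v_{R,i}|^2-|\pi_iv_{R,i}|^2\big)\\&\ge\sigma h^{d-2}\big(c_1H^{-1}h^{1-d}-C_1kH^{-d}(\delta/h)^{d-1}\big)=\frac\sigma{hH}\big(c_1-C_1c_0^{d-1}\big).\end{aligned}\tag{4.2}$$

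Fix $c_0$ so that the last factor is at least $c_1/2$.

*Energy of the test functions.* The function $u_R$ has no jumps. The interpolation estimate $|\nabla(f_R-u_R)|\lesssim h^p\delta^{-p-1}$ gives

$$|K^{1/2}\nabla u_R|\lesssim L^{-1}+\sqrt\varepsilon\,\delta^{-1}+h^p\delta^{-p-1}\lesssim L^{-1}.\tag{4.3}$$

Its support has measure $O(L\delta^{d-1})$, so $\|u_R\|_a^2\lesssim\delta^{d-1}/L$.

By volume, at most $\delta^{1-d}/L$ boxes are kept. Moreover, $O(\delta^{1-d})$ columns of boxes along $b$ meet $\Omega$, and each plane $x_1=jH$ meets $O(1)$ boxes of a column. So the number of boxes kept is also $O(\delta^{1-d}/H)$. It follows that $\sum_R\|u_R\|_a^2\lesssim1/(L\max\{L,H\})$. With (4.2),

$$\kappa(M)\gtrsim\frac\sigma{hH}\,L\max\{L,H\}\asymp\Phi(k).\qquad\square$$

### 4.2. Approximation of traces

Assumption 4.1 is in force for the rest of Section 4. Since $n^TKn\le\varepsilon+(b\cdot n)^2$, there are two cases:

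- the *mild case* $\varepsilon\ge\theta^2/2$;
- the *transversal case* $\varepsilon<\theta^2/2$, in which $|b\cdot n_e|\ge\theta/\sqrt2$ for every facet.

Let $\mathcal O$ be either $\Omega$ or a subdomain. For $u\in V_h$ and $D\subset\mathcal O$, put

$$\mathcal E_T=\|K^{1/2}\nabla u\|_T^2+h^{-1}\|[u]\|_{\partial T}^2,\qquad\mathcal E(D)=\sum_{T\subset\mathcal O,\ \operatorname{dist}(T,D)\le h}\mathcal E_T.$$

By (2.1), $\sum_{T\subset\Omega_i}\mathcal E_T\lesssim a^{(i)}(u,u)$. For $\rho\ge h$ define

$$\nu(\rho)=\sqrt\varepsilon+(h/\rho)^p,\qquad\tau(\rho)=\rho/\nu(\rho).$$

The function $\nu$ decreases, $\nu(2\rho)\asymp\nu(\rho)$, and $\tau(\rho)\ge\rho/2$. The next lemma shows that $\nu(\rho)^2$ acts as the diffusivity across $b$ at scale $\rho$.

**Lemma 4.5.** *For every cube $D\subset\mathcal O$ of side $\rho\ge h$, in any orientation, there is $q\in\mathcal P$ with*

$$\rho^{-1}\|u-q\|_D^2+\|u-q\|_{\partial D}^2\lesssim\rho\,\nu(\rho)^{-2}\,\mathcal E(D).$$

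*Proof.* Let $\|\cdot\|_*$ be the maximum norm on the ball of radius $4\rho$ about the center of $D$. For the elements counted in $\mathcal E(D)$ we construct $q_T\in\mathcal P$ such that

$$\|u_T-q_T\|_{L^\infty(T)}^2\lesssim\frac{h^{2-d}}{\nu(\rho)^2}\mathcal E_T,\qquad\|q_T-q_{T'}\|_*^2\lesssim\frac{h^{2-d}}{\nu(\rho)^2}(\mathcal E_T+\mathcal E_{T'}),\tag{4.4}$$

the latter whenever $T$ and $T'$ share a facet $e$.

In the mild case, or if $\sqrt\varepsilon\ge(h/\rho)^p$, we have $\nu(\rho)^2\asymp\varepsilon$. Take for $q_T$ the mean of $u$ on $T$. Then (4.4) follows from $K\ge\varepsilon I$ and inverse inequalities.

Otherwise we are in the transversal case, and $\nu(\rho)\asymp(h/\rho)^p$. Take $q_T(y)=u_T(s_T,y)$, where $s_T$ is the $s$-coordinate of the barycenter of $T$. An inverse inequality for $\partial_su_T$ gives $|u_T-q_T|^2\lesssim h^{2-d}\mathcal E_T$ on $T$. Hence $|q_T-q_{T'}|^2\lesssim h^{2-d}(\mathcal E_T+\mathcal E_{T'})$ on the projection of $e$ on $b^\perp$. This projection contains a ball of radius $ch$. The maximum of a polynomial of degree $p$ on the concentric ball of radius $8\rho$ is larger by at most a factor $C(\rho/h)^p$. This proves (4.4).

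We now pass to a continuous function as in [12], but with values in $\mathcal P$. Let $U$ be continuous and piecewise linear on the elements that meet $D$. At each vertex, let it equal $q_T$ for some element $T\subset\mathcal O$ containing that vertex. Chaining (4.4) around the vertices of $T$ gives

$$\|U-q_T\|_*^2+h^2\|\nabla U\|_*^2\lesssim\frac{h^{2-d}}{\nu(\rho)^2}\sum_{T'\subset\mathcal O,\ T'\cap T\ne\emptyset}\mathcal E_{T'}\qquad\text{on }T.$$

Let $q\in\mathcal P$ be the mean of $U$ over $D$. Apply the Poincaré and trace inequalities on a cube to the $k_0$ components of $U$:

$$\rho^{-1}\int_D\|U-q\|_*^2+\int_{\partial D}\|U-q\|_*^2\lesssim\rho\int_D\|\nabla U\|_*^2\lesssim\rho\,\nu(\rho)^{-2}\mathcal E(D).$$

Finally, on $T$ we have $|u-q|\le|u_T-q_T|+\|q_T-U\|_*+\|U-q\|_*$. The first two terms contribute at most $C(h^d/\rho+h^{d-1})h^{2-d}\nu(\rho)^{-2}\mathcal E(D)$. This suffices because $h\le\rho$. $\square$

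We next transport this estimate along $b$, in the transversal case. Consider a segment $[x,x']\subset\overline{\mathcal O}$ parallel to $b$, of length $O(L)$ with $L\ge h$. It meets $O(L/h)$ elements. Across each element $T$ and its facets, $u$ changes by $O(h^{1-d/2}\mathcal E_T^{1/2})$. Therefore

$$|u(x)-u(x')|^2\lesssim Lh^{1-d}\sum_{T\subset\mathcal O,\ T\cap[x,x']\ne\emptyset}\mathcal E_T.\tag{4.5}$$

If $x'\in\partial\Omega$, then $u(x')$ may be replaced by zero. The factor $h^{1-d}$ disappears on integration in $y$, since each element has a projection of measure $O(h^{d-1})$.

Write $\Omega_i=\{s_-(y)<s<s_+(y)\}$. Here $s_-$ is a maximum, and $s_+$ a minimum, of affine functions with bounded slopes. Put

$$\ell=\max\{0,s_+-s_-\},\qquad Y=\{\ell>0\}.$$

The chord length $\ell$ is Lipschitz on $b^\perp$ and concave on $Y$. It is at least $H$ at the center of $Y$, so $\ell\gtrsim\operatorname{dist}(\cdot,\partial Y)$ on $Y$. The boundary of $\Omega_i$ consists of the graphs of $s_\pm$ over $\overline Y$, on which surface measure is comparable to $dy$. Let $u_\pm(y)$ be the two traces.

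**Lemma 4.6.** *In the transversal case, let $J\subset b^\perp$ be a cube of side $\rho\ge h$. Let $B\subset\mathcal O$ be a box over $J$ of length $L=n\rho$, with $n\in\mathbb N$ and $\Omega_i\subset\mathcal O$. Let $B^*$ be $B$ prolonged by $CL$ at both ends, and suppose that it contains the graph of $s_-$ over $J\cap Y$. Then some $q\in\mathcal P$ satisfies*

$$\|u_--q\|_{J\cap Y}^2\lesssim\big(L+\tau(\rho)^2/L\big)\,\mathcal E(B^*\cap\mathcal O).$$

*The same holds for $s_+$ and $u_+$.*

*Proof.* One of the $n$ cubes that make up $B$, say $D$, has $\mathcal E(D)\lesssim\mathcal E(B)/n$. Lemma 4.5 gives $q$ with $\rho^{-1}\|u-q\|_D^2\lesssim\tau(\rho)^2L^{-1}\mathcal E(B)$. For $(s,y)\in D$ with $y\in Y$, bound $|u_-(y)-u(s,y)|^2$ by (4.5). Integrate over these points, divide by $\rho$, and use the triangle inequality. $\square$

**Lemma 4.7.** *Let $1\le r\le H/h$, and put*

$$\delta=H/r,\qquad\tau_j=\tau(2^{-j}\delta),\qquad\Lambda=\sum_j2^{j(d-1)}(\tau_j/\tau_0)^2,$$

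*where the sum is over $j\ge0$ with $2^j\le r$ and $2^{-j}\delta\ge h$. For each of the following two estimates there are spaces $X_i\subset L^2(\Gamma_i)$ of dimension $O(r^{d-1})$ such that it holds for all $u\in V_h$:*

$$\operatorname{dist}_{L^2(\Gamma_i)}(u,X_i)^2\lesssim(\tau_0+\Lambda\tau_0^2/H)\,a^{(i)}(u,u),\tag{4.6}$$

$$\sum_i\operatorname{dist}_{L^2(\Gamma_i)}(u,X_i)^2\lesssim(\tau_0+\tau_0^2/H)\,a(u,u).\tag{4.7}$$

*Proof.* In the mild case $\nu\asymp1$ and $\tau_0\asymp\delta$. Cover $\Gamma_i$ by faces of $O(r^{d-1})$ cubes of side $\delta$ in $\Omega_i$ with bounded overlap. Lemma 4.5 with $\mathcal O=\Omega_i$ then gives both estimates.

In the transversal case we cover $Y$ by disjoint cubes $J\subset b^\perp$, discarding those that miss $Y$. The space $X_i$ consists of the functions that belong to $\mathcal P$ on each of the two graphs over each $J$.

*Proof of (4.7).* Take $\mathcal O=\Omega$ and a grid of cubes $J$ of side $\delta$. Let $L\asymp\min\{\tau_0,H\}$ be a multiple of $\delta$. Each graph over $J\cap Y$ has diameter $O(\delta)$.

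If one of its points is farther than $2L$ from $\partial\Omega$, apply Lemma 4.6 to a box of length $L$ over $J$ containing that point. Otherwise each of its points is joined to $\partial\Omega$ by a segment of length $O(L)$ parallel to $b$. In that case use (4.5) and $q=0$.

The constant obtained is at most $C(L+\tau_0^2/L)\lesssim\tau_0+\tau_0^2/H$. The elements involved lie within $O(H)$ of $\Omega_i$ and within $h$ of $\mathbb R\times J$. So each element is used boundedly often, and (4.7) follows.

*Proof of (4.6).* Take $\mathcal O=\Omega_i$. The boxes must now stay inside $\Omega_i$, where chords are short near $\partial Y$, so we grade the cubes towards $\partial Y$.

*Step 1: one cube.* Let $J$ have side $\rho\in[h,H]$, and put $\ell_J=\sup_J\ell$. Call $J$ *long* if $\ell_J>C_2\rho$, where $C_2$ is a large constant, and *short* otherwise. We claim that there are $q_\pm\in\mathcal P$ with

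$$\|u_\pm-q_\pm\|_{J\cap Y}^2\lesssim\Big(\tau(\rho)+\frac{\tau(\rho)^2}{\ell_J+\rho}\Big)\mathcal E(D_J),\tag{4.8}$$

where $D_J$ is chosen as follows.

If $J$ is long, let $D_J$ be the tube $\Omega_i\cap(\mathbb R\times J)$. Since $s_\pm$ are Lipschitz, it contains a box over $J$ of length at least $\ell_J/2$ whose ends are within $O(\rho)$ of the two graphs. Apply Lemma 4.6 at each end, with $L\asymp\min\{\tau(\rho),\ell_J\}$.

If $J$ is short, the tube has diameter $O(\rho)$. Let $D_J\subset\Omega_i$ be a cube of side $\min\{H,C\rho\}$ containing it. Both graphs lie in $\partial D_J$, and Lemma 4.5 gives (4.8).

*Step 2: the partition.* We use a dyadic stopping rule in the manner of Birman and Solomyak [2]. Put $\Xi=\Lambda\tau_0^2/H$, and start from a grid of side $\delta$. Split a cube into its $2^{d-1}$ children as long as

$$\rho\ge2h\qquad\text{and}\qquad\frac{\tau(\rho)^2}{\ell_J+\rho}>\Xi.$$

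For every final cube, the factor in (4.8) is $O(\tau_0+\Xi)$. Indeed $\tau(\rho)\le\tau_0$, and if $\rho<2h$ then $\tau(\rho)^2/\rho\le2^p\tau(\rho)$.

A cube of generation $j$ that is split satisfies

$$\ell_J+2^{-j}\delta<w_j:=H\Lambda^{-1}(\tau_j/\tau_0)^2\le4^{-j}H.$$

So $2^j<r$, and the cube lies within $O(w_j)$ of $\partial Y$. This neighborhood has measure $O(w_jH^{d-2})$. The number of such cubes is therefore at most

$$Cr^{d-1}\Lambda^{-1}2^{j(d-1)}(\tau_j/\tau_0)^2.$$

Summing over $j$ shows that there are $O(r^{d-1})$ final cubes.

*Step 3: overlap.* The final cubes are disjoint and have side at least $h$. Hence each element is counted in $\mathcal E(D_J)$ for boundedly many long cubes.

The same holds for the short cubes once we know that their sides are comparable. Put $\varphi(\rho)=\tau(\rho)^2/\rho$, and note that $\varphi(\rho)/\rho$ increases. Let a short final cube have side $\rho$, and let another final cube have side $\rho'<\rho$. The parent of the second cube was split, so $\varphi(2\rho')>\Xi$ and $\rho\ge2\rho'\ge2h$. The first cube was not split, so $\varphi(\rho)\le(C_2+1)\Xi$. It follows that $\rho\le2(C_2+1)\rho'$.

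Summing (4.8) over the final cubes proves (4.6). $\square$

Since $\tau_j/\tau_0\le2^{-j}$, we have $\Lambda\le2$ for $d=2$ and $\Lambda\le1+\log_2r$ for $d=3$. If $\sqrt\varepsilon\lesssim(h/\delta)^p$, then $\tau_j/\tau_0\lesssim2^{-j(p+1)}$, so $\Lambda\lesssim1$ in both dimensions.

### 4.3. Proof of Theorem 4.3

*Lower bound for $k<g$.* Theorem 4.2 covers $t\le c_0H/h$. For larger $t$ we have $\Phi(k)\lesssim\sigma$, so it suffices to show $\kappa(M)\gtrsim\sigma$.

Choose $i$ with $|\mathcal N_i|=g>k_i(M)$. Let $u=\sum_{z\in\mathcal N_i}\alpha_z\phi_z$, where the $\phi_z$ are the continuous Lagrange basis functions. Then $\|u\|_a^2\lesssim h^{d-2}|\alpha|^2$. By counting dimensions, there is $\alpha\ne0$ with $P_iu_{I_i}=0$.

At a mixed node $z$, the function $u_{I_i}$ equals $\alpha_z$ in some elements of $\Omega_i$ and $0$ in the others, and both cases occur. It therefore jumps by $\pm\alpha_z$ across some facet through $z$. By (2.1), $\|u_{I_i}\|_a^2\gtrsim\sigma h^{d-2}|\alpha|^2$. Lemma 3.1 gives $\kappa(M)\gtrsim\sigma$.

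*Upper bounds for $k_0\le k<g$.* To $w\in L^2(\Gamma_i)$ assign the element $\hat w\in V_h(\Gamma_i)$ whose inner and outer traces are the $L^2$ projections of $w$ onto the two discrete trace spaces. Inverse inequalities and (2.1) give

$$|u_{\Gamma_i}-\hat w|_i^2\lesssim\frac\sigma h\big(\|u-w\|_{\Gamma_i}^2+\|[u]\|_{\Gamma_i}^2\big)\lesssim\frac\sigma h\|u-w\|_{\Gamma_i}^2+a^{(i)}(u,u).\tag{4.9}$$

Let $C_3$ be a large constant. If $k\ge C_3$, use Lemma 4.7 with $r=(k/C_3)^{1/(d-1)}$. Then $r\le H/h$ and $\dim X_i\le k$. If $k_0\le k<C_3$, take $r=1$ and $X_i=\mathcal P|_{\Gamma_i}$. Then (4.6) and (4.7) follow from Lemma 4.5 with $D=\mathcal O=\Omega_i$. In both cases $r\asymp t$, so

$$H/\tau_0=r\,\nu(H/r)\asymp\mu_0:=\mu-H.$$

Put $Q_i=\{\hat w:w\in X_i\}$. Combining (4.7), (4.9) and Lemma 3.2(a) gives

$$\kappa_*(k)\lesssim1+\sigma\frac Hh\Big(\frac1{\mu_0}+\frac1{\mu_0^2}\Big).$$

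Combining (4.6), (4.9) and Lemma 3.2(b), applied to the orthogonal complement of $Q_i$, gives

$$\kappa_{\rm NOSAS}(k)\lesssim1+\sigma\frac Hh\Big(\frac1{\mu_0}+\frac\Lambda{\mu_0^2}\Big).$$

The term $1$ is absorbed because $\mu_0\lesssim H/h$. In the mild case, or if $\mu_0\ge H$, we have $\mu_0\asymp\mu$. The estimates for $\Lambda$ then give the stated bounds.

There remains the transversal case with $\mu_0<H$, where $\Phi(k)\asymp\sigma/(hH)$. A line parallel to $b$ meets $\Gamma$ at most $d/H$ times. So (4.5), with $L=1$ and $x'\in\partial\Omega$, gives $\sum_i\|u\|_{\Gamma_i}^2\lesssim H^{-1}a(u,u)$. By (4.9) with $w=0$, Lemma 3.2(a) holds with $\Theta\lesssim\sigma/(hH)$ for any spaces $Q_i$, including those of NOSAS.

*Upper bound for $k\ge g$.* At each $z\in\mathcal N_i$, require one interface unknown of an element of $\Omega_i$ to vanish. These are at most $k$ conditions on $u_{\Gamma_i}$. By Lemma 3.2(b), it suffices to show that they imply $|u_{\Gamma_i}|_i^2\lesssim a^{(i)}(u,u)$. We bound the two parts of (2.1) for the function $u_{\Gamma_i}$.

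For the jump part we argue node by node.

- At a node outside $\Gamma_i$, all values of $u_{\Gamma_i}$ vanish.
- At a node of $\Gamma_i\setminus\partial\Omega$ that is not mixed, $u_{\Gamma_i}$ has the same jumps as $u$.
- At a mixed node, or a node of $\Gamma_i\cap\partial\Omega$, every value of $u$ that enters $a^{(i)}$ is bounded by the sum of the absolute jumps of $u$ at that node. To see this, chain to the vanishing unknown or to a boundary facet.

So the jump part for $u_{\Gamma_i}$ is at most a constant times that for $u$.

The gradient part is $O(h^{-1}\|u\|_{\Gamma_i}^2)$. Cover each face $F\subset\Gamma_i$, with bounded overlap, by $(d-1)$-dimensional cubes $F'\subset F$ of side $C_4h$. Let $D\subset\Omega_i=\mathcal O$ be the cube with face $F'$. Chaining (4.4) through boundedly many elements gives $q\in\mathcal P$ with $|u_T-q|^2\lesssim h^{2-d}\mathcal E(D)$ on all elements of $\Omega_i$ that meet $\overline D$. In particular, $|q|^2\lesssim h^{2-d}\mathcal E(D)$ on $\mathcal N_i\cap F'$.

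By Lemma 4.4 with $\beta=n_F$, every point of $F'$ is within $Ch$ of $\mathcal N_i\cap F'$, with $C$ independent of $C_4$. For $C_4$ large, Markov's inequality for polynomials gives $\max_{F'}|q|\le2\max_{\mathcal N_i\cap F'}|q|$. Hence $h^{-1}\|u\|_{F'}^2\lesssim\mathcal E(D)$. Summing over $F'$ completes the proof. $\square$

## 5. Comparison with reported numerical experiments

We report no new computations. Most experiments in [9] use $p=1$, $\sigma=15$ and uniform meshes of right triangles with legs parallel to the axes.

### 5.1. Effect of the eigenvalue threshold

On such a mesh with parallel diagonals, consider a floating subdomain made of $n\times n$ squares. It has $16n-2$ interface unknowns when $p=1$. Its mixed nodes are its boundary vertices other than the four corners, so $g=4(n-1)$. For $n=8$ this is $28$ of $126$ modes, and the proportion tends to $1/4$ as $n$ grows.

The threshold study in [9, Section 5.5] has $n=8$. For all the reported thresholds from $1/16$ to $1/2$, the largest number of modes kept in a subdomain is exactly $28$, and the condition number is below $5$. When that number falls to $26$, the condition number rises to $27.03$. The coefficient there is only piecewise constant, so Theorem 4.3 does not literally apply. The observed jump nevertheless occurs at the count $g$.

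Far fewer modes are used in [9, Section 5.3], with the block diagonal of the Schur complement in the eigenvalue problem. With the extension operator defined in [9], that variant belongs to the class of Section 3. In two dimensions and under the hypotheses of Theorem 4.3, it can therefore improve on $\kappa_{\rm NOSAS}(k)$ by at most a constant factor. Our constants are not explicit, so we draw no conclusion about individual table entries.

### 5.2. Anisotropy aligned with the mesh

The anisotropic tensors tested in [9] are diagonal. For a constant tensor of this kind there is no locking, and the lower bound becomes stronger.

**Proposition 5.1.** *Let $d=2$ and $b=(1,0)$, and let the mesh consist of right triangles with legs parallel to the axes. Then Theorem 4.2 holds with $\mu$ replaced by $H+k\sqrt\varepsilon$.*

*Proof.* Only (4.3) needs a new argument. On a triangle $T$ we have $f_R(s,y)=f_R(s_T,y)+O(h/L)$. The nodes of $T$ lie on $p+1$ lines parallel to $b$, so the interpolant of the first term depends only on $y$. Hence $|\partial_su_R|\lesssim1/L$. Together with $|\nabla u_R|\lesssim1/\delta$, this gives (4.3) without the term $h^p\delta^{-p-1}$. $\square$

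If $\varepsilon\le h^2$, every SPD preconditioner with coupling ranks at most $c_0H/h$ thus has $\kappa(M)\gtrsim\sigma/(hH)$ on such a mesh. In particular, Assumption 4.1 cannot be dropped from Theorem 4.3.

## 6. Conclusions

For a constant tensor, cubic subdomains and nonaligned quasi-uniform meshes, we have found the order of the best condition number available with coupling rank $k\ge k_0$. The result is uniform in $H$, $h$, $\varepsilon$, $\sigma$ and $k$. In two dimensions NOSAS is optimal in this class, so no other eigenvalue problem, local solver or coarse solver can improve it by more than a constant factor at the same rank.

In three dimensions the possible gain is at most a factor $\log k$. This factor enters our estimate through the short chords of a subdomain, and we have not proved that NOSAS actually loses it. Matching upper bounds on aligned meshes, and the case of a variable direction $b$, are also left open.

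## References

[1] I. Babuška and M. Suri, *On locking and robustness in the finite element method*, SIAM J. Numer. Anal., 29 (1992).

[2] M. Sh. Birman and M. Z. Solomyak, *Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$*, Mat. Sb., 73 (1967).

[3] P. E. Bjørstad, M. Dryja, and E. Vainikko, *Additive Schwarz methods without subdomain overlap and with new coarse spaces*, in Domain Decomposition Methods in Sciences and Engineering, Wiley, 1997.

[4] A. Bock and M. S. Andersen, *Preconditioner design via the Bregman divergence*, arXiv:2304.12162.

[5] S. C. Brenner, *Lower bounds for two-level additive Schwarz preconditioners with small overlap*, SIAM J. Sci. Comput., 21 (2000).

[6] S. C. Brenner and L.-Y. Sung, *Lower bounds for nonoverlapping domain decomposition preconditioners in two dimensions*, Math. Comp., 69 (2000).

[7] M. Dryja, P. Krzyżanowski, and M. Sarkis, *Additive Schwarz method for DG discretization of anisotropic elliptic problems*, in Domain Decomposition Methods in Science and Engineering XXI, Springer, 2014.

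[8] S. C. Eisenstat, J. W. Lewis, and M. H. Schultz, *Optimal block diagonal scaling of block 2-cyclic matrices*, Linear Algebra Appl., 44 (1982).

[9] M. S. Fabien, S. Liu, and M. Sarkis, *A nonoverlapping spectral additive Schwarz method for interior penalty discontinuous Galerkin discretizations of anisotropic elliptic problems*, arXiv:2609.30639. For the weighted penalty used there, see also [11].

[10] M. Fiedler and T. L. Markham, *Completing a matrix when certain entries of its inverse are specified*, Linear Algebra Appl., 74 (1986).

[11] A. Ern, A. F. Stephansen, and P. Zunino, *A discontinuous Galerkin method with weighted averages for advection-diffusion equations with locally small and anisotropic diffusivity*, IMA J. Numer. Anal., 29 (2009).

[12] O. A. Karakashian and F. Pascal, *A posteriori error estimates for a discontinuous Galerkin approximation of second-order elliptic problems*, SIAM J. Numer. Anal., 41 (2003).

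[13] O. A. Krzysik, B. S. Southworth, and B. Philip, *Overlapping Schwarz methods are not anisotropy-robust multigrid smoothers*, arXiv:2501.00938.

[14] L. Marcinkowski and T. Rahman, *Additive average Schwarz with adaptive coarse spaces: scalable algorithms for multiscale problems*, Electron. Trans. Numer. Anal., 49 (2018).

[15] A. Toselli and O. Widlund, *Domain Decomposition Methods: Algorithms and Theory*, Springer, 2005.

[16] Y. Wang, E. T. Chung, and L. Jiang, *Spectral gaps and low-energy modes for PDEs in anisotropic high-contrast media*, arXiv:2611.19235.

[17] T. Warburton and J. S. Hesthaven, *On the constants in $hp$-finite element trace inverse inequalities*, Comput. Methods Appl. Mech. Engrg., 192 (2003).

[18] Y. Yu, M. Dryja, and M. Sarkis, *From additive average Schwarz methods to non-overlapping spectral additive Schwarz methods*, arXiv:2012.13610. For an earlier spectral enrichment of [3], see [14].
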